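# Random Neural Networks for Non-Linear Diffusion: A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with one hidden layer of random weights (RaNNs) overcome the curse of dimensionality for some linear partial differential equations. We determine for how long they are guaranteed to do so for the porous medium equation $\partial_tu=\Delta(u^m)$, $m>1$. For positive analytic Barron data of arbitrary amplitude, RaNNs approximate the solution and its derivatives up to second order with error $CN^{-\gamma}$. Here $N$ is the width, and neither $C$ nor $\gamma$ depends on the dimension. The bound holds before the explicit time
$$T_*=\Big((m-1)\sup_x\frac{\Delta(u_0^m)}{u_0}\Big)^{-1}.$$
This time is sharp: for an explicit sum of Gaussians, immediately after the limiting critical time, every shallow network needs width $e^{cd}$ to reach accuracy $cd^{-1/4}$ in dimension $d$. The upper bound follows from a criterion for general equations $\partial_tu=\Delta\Phi(u)$: dimension-free approximation persists as long as $\partial_tu$ stays bounded. The main tool is a maximum principle for parabolic equations with complex coefficients, with constants independent of the dimension.

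## 1 Introduction

Mesh-based methods for partial differential equations (PDEs) have a cost that grows exponentially with the dimension $d$. A main reason for using neural networks, for instance physics-informed neural networks (PINNs) [26], is the hope of avoiding this growth. Random neural networks (RaNNs) [25] are among the simplest candidates, since only their read-out weights are fitted.

Mehmood and Gonon [24] proved that RaNNs of width $N$ approximate smooth solutions of non-linear PDEs at rate $N^{-1/2}$. Their main example in arbitrary dimension is the porous medium equation (PME). The exponent is independent of $d$, but the constant contains a Sobolev norm of the unknown solution of order greater than $d/2$. Their bound on the PINN residual also contains sup-norms of the network itself. This leaves open whether simple initial data lead to a solution that a RaNN of moderate width can represent when $d$ is large.

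We show that the answer depends on the time horizon, and we identify the threshold. Before a time $T_*$ that is computed from the initial datum, a width polynomial in the inverse accuracy suffices, uniformly in $d$. After $T_*$ the solution can develop a front of width $O(d^{-1/2})$. No shallow network of subexponential width resolves this front, although the equation is uniformly parabolic and the solution is smooth.

### 1.1 Related Works

Dimension-free bounds for shallow networks go back to Barron [4]. Gonon [16] showed that RaNNs avoid the curse of dimensionality for linear Black–Scholes type equations. Polynomial complexity is known for semilinear heat equations with Lipschitz data, using deep networks [17] or non-linear Monte Carlo methods, which now allow gradient-dependent non-linearities [6]. In these results the second-order term is linear.

E and Wojtowytsch [13] proposed a regularity theory for PDEs in Barron spaces. Linear elliptic equations are treated in [8], and linear parabolic equations with large lower-order terms in [9]. Local semilinear theory and perturbative variable coefficients are treated in [10]; see [9, §1.3.6] for short-time results on Hamilton–Jacobi–Bellman equations. For non-linear variational elliptic equations, [23] gives width bounds that are polynomial in $d$ at fixed accuracy, with a degree that diverges as the error tends to zero. The high-dimensional PME is studied numerically in [22]. We know of no earlier polynomial, dimension-free bound for shallow networks and a quasilinear parabolic equation with large data.

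Several of our tools have classical precedents. Expansions of non-linear PDEs in Fourier $L^1$ norms appear in [12], and their probabilistic interpretation in [21]. Resumming a Taylor series by a conformal map, in order to obtain an algorithm, is the idea behind Barvinok's interpolation method [5]. Propagation of analyticity on shrinking complex domains is developed in [1, 3] for first-order systems in fixed dimension. Our weight is modelled on the logarithmic barriers of [20]. The use of a Riccati equation for $\partial_tu/u$ follows Aronson and Bénilan [2]. That a Laplacian can behave like a first-order operator in infinite dimension is an observation of Lévy; see [15].

For the lower bound we compare sums of ridge functions with polynomials, as in [11, 18]. Radial functions were used for depth separation in [14]. The closest Gaussian result is [7], which assumes bounded neurons. A rank argument lets us dispense with that assumption.

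### 1.2 Contributions

1. **A dimension-free criterion for non-linear diffusion.** For $\partial_tu=\Delta\Phi(u)$ with analytic Barron data of any size, a bound on $|\partial_tu|$ implies RaNN approximation with error $CN^{-\gamma}$, where $C$ and $\gamma$ are independent of $d$ (Theorem 3.4). The construction also gives a Monte Carlo algorithm whose cost is linear in $d$ and polynomial in the inverse accuracy (Corollary 3.5).
2. **The sharp critical time for the PME.** The criterion holds before $T_*$, and for integer $m$ it bounds the PINN loss with no condition on the network (Corollary 4.1). The time $T_*$ cannot be replaced by any larger multiple of itself, even for fully trained shallow networks with arbitrary activations (Theorem 4.2).

## 2 Preliminaries

### 2.1 Non-linear diffusion with Barron data

Fix a compact interval $I$ and a function $\Phi$ that is real-analytic near $I$, with $\Phi'>0$ on $I$. We consider
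$$\partial_tu=\Delta\Phi(u)\quad\text{on }[0,T]\times\mathbb R^d,\qquad u(0,\cdot)=u_0.\tag{2.1}$$

**Definition 2.1.** Fix $B,r>0$, and let $p$ be a probability measure on $\mathbb R^d$ with $\int e^{r|\xi|^2}p(d\xi)\le2$. The class $\mathcal B(p)$ consists of the functions $u_0:\mathbb R^d\to I$ of the form
$$u_0=\bar u+g,\qquad\bar u\in I,\qquad g(x)=\int h(\xi)e^{i\xi\cdot x}\,p(d\xi),\qquad|h|\le B.$$

Examples are $I$-valued cosine networks with bounded frequencies and $\ell^1$-bounded read-out weights, and superpositions of Gaussian features with $p=\mathcal N(0,\mathrm{Id}/d)$. We never require $B$ to be small.

For $u_0\in\mathcal B(p)$, problem (2.1) has a unique classical solution with values in $I$. All its derivatives are bounded on $[0,T]\times\mathbb R^d$ [19, Ch. V], [28, Ch. 3], with bounds that may depend on $d$.

### 2.2 Random Neural Networks

We use the time-dependent RaNNs of [24] with the cosine activation:
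$$u_N(t,x)=\sum_{j=1}^NW_j\cos(\tau_jt+\mathbf a_j\cdot x-b_j).\tag{2.2}$$
The hidden weights $(\tau_j,\mathbf a_j,b_j)$ are i.i.d., and the read-out weights $W_j$ are measurable functions of them.

**Definition 2.2.** The law $\pi_p$ of $(\tau,\mathbf a,b)$ is defined as follows. The variable $\tau$ is standard Cauchy, $b$ is uniform on $[0,2\pi]$, and $\mathbf a=\xi_1+\dots+\xi_n$. Here $\xi_l\sim p$ and $\mathbb P(n=k)=2^{-k-1}$ for $k\ge0$. The variables $\tau,b,n,\xi_1,\xi_2,\dots$ are independent.

This law depends only on $p$. It does not depend on the particular datum in $\mathcal B(p)$, on the equation, or on the solution.

### 2.3 Notation and structure of the paper

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and set
$$\mathcal Df=(f,\ \partial_tf,\ \partial_t^2f,\ \nabla f,\ \nabla\partial_tf,\ \nabla^2f,\ \Delta f).$$
Constants may depend on $\Phi,I,B,r,T$, and on the bound $L$ and the polynomial $\mu$ when these occur. Unless stated otherwise, they **do not depend on $d$, $p$, $u_0$ or $N$**.

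Section 3 contains the general approximation theorem, and Section 4 the threshold for the PME. All proofs are in Appendix A.

## 3 RaNN approximations of non-linear diffusion equations

Let $\mu$ be a real polynomial that is positive on $[0,1]$. For $\zeta\in[0,1]$, let $u^\zeta$ solve
$$\partial_tu^\zeta=\mu(\zeta)\Delta\Phi(u^\zeta),\qquad u^\zeta(0,\cdot)=\bar u+\zeta g.\tag{3.1}$$
If $\mu(1)=1$, this family joins a constant to $u$. We represent its Taylor coefficients at $\zeta=0$ by random features and then continue analytically to $\zeta=1$.

### 3.1 An integral representation of the Taylor coefficients

A *kernel* is a finite sequence $F=(F^{(n)})_{n\ge0}$ of measurable complex functions $F^{(n)}(t,\xi_1,\dots,\xi_n)$ that are $C^4$ in $t\in[0,T]$. Write $\mathbf a=\xi_1+\dots+\xi_n$ and $\Theta=1+(|\xi_1|+\dots+|\xi_n|)^2$, and define
$$\mathcal SF(t,x)=\sum_n\int F^{(n)}e^{i\mathbf a\cdot x}\,dp^{\otimes n},\qquad\|F\|=\sum_n\sup_{\xi_1,\dots,\xi_n}\sum_{j=0}^4\frac{\sup_t|\partial_t^jF^{(n)}|}{j!\,\Theta^j}.$$

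**Proposition 3.1.** *Let $f_k=\frac1{k!}\partial_\zeta^ku^\zeta|_{\zeta=0}$. Then $f_k=\mathcal SF_k$ for a kernel with $\|F_k\|\le C^{k+1}$ and $F_k^{(n)}=0$ for $n>k$.*

For large data, this estimate gives convergence of the Taylor series only in a small disc.

### 3.2 Dimension-free analytic continuation

For complex $\zeta$ the diffusion coefficient is complex, and the usual maximum principle fails. The loss is exponential in the dimension: even for a constant $A$ with $\operatorname{Re}A>0$, the norm of $e^{tA\Delta}$ on $L^\infty(\mathbb R^d)$ is $(|A|/\operatorname{Re}A)^{d/2}$. The next lemma removes this loss by also complexifying the space variable, $z=x+iy$. We write $\Delta_z=\sum_j\partial_{z_j}^2$.

**Lemma 3.2.** *Let $H$ be smooth and real on $[0,T']\times\mathbb R^d$, with $\{H\ge0\}$ compact, and let $\mathcal T=\{(t,x+iy):H(t,y)>0\}$. Let $A:\mathcal T\to\mathbb C$ be bounded, with $\operatorname{Re}A>0$ and*
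$$|\operatorname{Im}A|\le\operatorname{Re}A,\qquad\partial_tH\le(\operatorname{Im}\sqrt A)^2\,\Delta_yH.\tag{3.2}$$
*Let $Z\in C^1(\mathcal T)$ be bounded and holomorphic in $z$. Suppose that $H^{1/2}|Z|\le M_0$ at $t=0$, and that $H^{1/2}|\partial_tZ-A\Delta_zZ|\le\varphi(t)$ for a continuous $\varphi\ge0$. Then*
$$H^{1/2}|Z|\le M_0+\int_0^t\varphi(s)\,ds\quad\text{on }\mathcal T.$$

The singularity $H^{-1/2}$ is integrable. We therefore apply the lemma to second derivatives of the solution and integrate to obtain unweighted bounds on first derivatives. This closes the non-linear estimate and gives the following result.

**Proposition 3.3.** *Let $\zeta_0\in[0,1]$, and suppose that $|\partial_tu^{\zeta_0}|\le L$ on $[0,T]\times\mathbb R^d$. There are $\delta_0,C>0$, independent of $d$ and $\zeta_0$, such that $u^\zeta$ and its derivatives extend holomorphically to $|\zeta-\zeta_0|<\delta_0$, with $|\mathcal Du^\zeta|\le C$ on $[0,T]\times\mathbb R^d$.*

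### 3.3 Approximation error bounds

**Theorem 3.4.** *Let $u$ solve (2.1) with $u_0\in\mathcal B(p)$, and suppose that $|\partial_tu|\le L$ on $[0,T]\times\mathbb R^d$. There is $\gamma>0$, depending only on $\Phi,I,B,r,T,L$, with the following property. For every $N\ge1$ there are read-out weights such that the RaNN (2.2) with hidden law $\pi_p$ satisfies, for all $2\le q<\infty$,*
$$\sup_{(t,x)\in[0,T]\times\mathbb R^d}\Big(\mathbb E\,|\mathcal D(u-u_N)(t,x)|^q\Big)^{1/q}\le C_qN^{-\gamma}.\tag{3.3}$$
*The constant $C_q$ depends only on $q,\Phi,I,B,r,T,L$.*

By Fubini's theorem, (3.3) controls the error in $L^q(\lambda)$ for every probability measure $\lambda$ on $[0,T]\times\mathbb R^d$. In particular, for every bounded domain $D$,
$$\mathbb E\|u-u_N\|_{H^2((0,T)\times D)}^2\le CT|D|\,N^{-2\gamma}.$$

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, a randomised algorithm computes $u(t,x)$ with root-mean-square error $\varepsilon\in(0,1/2]$, for any $(t,x)\in[0,T]\times\mathbb R^d$. It uses at most $\varepsilon^{-C}$ samples of $p$ and evaluations of $h$, and at most $d\,\varepsilon^{-C}$ further operations.*

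Here an operation is an arithmetic operation, a coin toss, an evaluation of an elementary function, or a query for a Taylor coefficient of $\Phi$ at $\bar u$.

**Remark 3.6 (Comparison with [24]).** The theorem of [24] allows Sobolev functions and more general activations, and has exponent $1/2$. Our data are analytic, and $\gamma$ may be very small. In return, the whole bound is uniform in $d$, and it requires control of only one derivative of the solution.

## 4 Application to the Porous Medium Equation

We now take $\Phi(u)=u^m$ with $m>1$ and $I\subset(0,\infty)$. Define
$$\kappa(u_0)=(m-1)\sup_{x\in\mathbb R^d}\frac{\Delta(u_0^m)(x)}{u_0(x)},\qquad T_*(u_0)=\frac1{\kappa(u_0)}\in(0,\infty].$$
Since $u_0^m$ is bounded, $\kappa(u_0)\ge0$.

### 4.1 Before the critical time

**Corollary 4.1.** *Let $u_0\in\mathcal B(p)$, and let $T\le(1-\epsilon)T_*(u_0)$ be finite, with $\epsilon\in(0,1)$.*

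1. *The bound (3.3) holds, with $\gamma$ depending only on $m,I,B,r,T,\epsilon$, and $C_q$ depending only on these and $q$.*
2. *If $m$ is an integer, the same network satisfies*
$$\mathbb E\left[\int|\partial_tu_N-\Delta(u_N^m)|^2\,d\lambda+\int|u_N(0,\cdot)-u_0|^2\,d\lambda_0\right]\le CN^{-2\gamma}$$
*for all probability measures $\lambda$ on $[0,T]\times\mathbb R^d$ and $\lambda_0$ on $\mathbb R^d$. The constant $C$ depends only on $m,I,B,r,T,\epsilon$.*

All hypotheses of this corollary can be checked from the initial datum and the horizon.

### 4.2 After the critical time

For a radial solution, put $s=|x|^2/(2d)$ and $v=mu^{m-1}$. The PME becomes
$$\partial_tv=v\,\partial_sv+\frac{2s}d\Big(v\,\partial_s^2v+\frac{(\partial_sv)^2}{m-1}\Big).\tag{4.1}$$
This is Burgers' equation with viscosity of order $1/d$. Its inviscid shock time is $1/\sup_s\partial_sv(0,s)$, which is the limit of $T_*$ as $d\to\infty$.

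**Theorem 4.2.** *For every $m>1$ there is an integer $n_0$ such that the data*
$$u_0^d(x)=1+\Big(1-\tfrac12e^{-|x|^2/(2d)}\Big)^{n_0}$$
*and the corresponding solutions $u^d$ of the PME have the following properties.*

1. *We have $u_0^d\in\mathcal B(p_d)$ for suitable $p_d$, with $I=[1,2]$ and with $B,r$ independent of $d$. Moreover, $T_*(u_0^d)\to T_\infty\in(0,\infty)$.*
2. *For each $T\in(T_\infty,2T_\infty]$ there are $c,C>0$ such that the following holds for all large $d$. There is a Gaussian measure $\lambda_d=\mathcal N(0,\varsigma_d^2\,\mathrm{Id})$ with $1\le\varsigma_d\le C$ for which*
$$\Big\|u^d(T,\cdot)-\sum_{j=1}^N\sigma_j(\mathbf a_j\cdot x)\Big\|_{L^2(\lambda_d)}\ge\frac{c}{(\log2N)^{1/4}}\tag{4.2}$$
*for all $1\le N\le e^{cd}$ and all ridge functions $\sigma_j(\mathbf a_j\cdot x)\in L^2(\lambda_d)$.*

**Remark 4.3 (The transition).** For these data and $T<T_\infty$, Corollary 4.1 gives accuracy $\varepsilon$ with $O(\varepsilon^{-1/\gamma})$ random neurons in all large dimensions. For $T_\infty<T\le2T_\infty$, accuracy equal to a small multiple of $d^{-1/4}$ requires more than $e^{cd}$ neurons, however they are chosen. Theorem 4.2 also shows that the hypothesis on $\partial_tu$ cannot be dropped from Theorem 3.4. Sharpness is meant in the worst case: we do not claim that every datum becomes hard at $T_*$.

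## 5 Conclusion

For uniformly parabolic equations $\partial_tu=\Delta\Phi(u)$ with analytic Barron data, RaNNs can suffer from the curse of dimensionality only if $\|\partial_tu\|_\infty$ is unbounded as $d$ grows. For the PME this cannot happen before $T_*$, and it can happen immediately afterwards.

Our results do not cover free boundaries or the convergence of gradient-based training. They also leave open the optimal exponent $\gamma$, and whether there is a similar criterion for the compressible Navier–Stokes system considered in [24].

## Appendix A Proofs

### A.1 Classical facts in fixed dimension

The function $\psi=\Phi(u^\zeta)$ solves $\partial_t\psi=A(\psi,\zeta)\Delta\psi$, where
$$A(\psi,\zeta)=\mu(\zeta)\,\Phi'(\Phi^{-1}(\psi)).$$
Fix a bounded neighbourhood $\mathcal U\subset\mathbb C^2$ of $\Phi(I)\times[0,1]$ so small that $\Phi^{-1}$, $A$ and $\Gamma=1/A$ are holomorphic near $\overline{\mathcal U}$, with $\operatorname{Re}A\ge c>0$ and $|\operatorname{Im}A|\le\operatorname{Re}A$ there.

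Let $(z,\zeta)\in\mathbb C^{d+1}$ be such that $\zeta$ is close to $[0,1]$ and $\bar u+\zeta g(\cdot+z)$ is uniformly close to $I$. Consider the complex Cauchy problem on $\mathbb R^d$
$$\partial_t\psi=A(\psi,\zeta)\Delta\psi,\qquad\psi(0,x)=\Phi(\bar u+\zeta g(x+z)).\tag{A.1}$$
Call a solution on $[0,t']$ *regular* if all its derivatives are bounded and $(\psi,\zeta)$ stays in a compact subset of $\mathcal U$.

We use the Schauder theorem for parabolic systems [27], [19, Ch. VII], in the following form. Let $\alpha>0$ be a non-integer, and let $a\in C^{\alpha/2,\alpha}([0,t']\times\mathbb R^d)$ be complex-valued with $\inf\operatorname{Re}a>0$. Then $Z\mapsto(\partial_tZ-a\Delta Z,\,Z(0))$ is an isomorphism from $C^{1+\alpha/2,2+\alpha}$ onto $C^{\alpha/2,\alpha}\times C^{2+\alpha}$. Its inverse is bounded in terms of $d$, $\alpha$, $\inf\operatorname{Re}a$, the norm of $a$ and an upper bound for $t'$.

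This has three standard consequences.

- **(S1)** Regular solutions are unique and exist for a short time. This follows from the contraction principle.
- **(S2)** If a regular solution exists on $[0,t']$ for one parameter $(z,\zeta)$, then one exists for all nearby parameters. It depends holomorphically on them, in each of the Hölder spaces above. This follows from the implicit function theorem in complex Banach spaces.
- **(S3)** Suppose a solution is regular on every compact subinterval of $[0,t')$. If $\partial_t\psi$ and $\nabla\psi$ are bounded on $[0,t')$ and $(\psi,\zeta)$ stays in a compact subset of $\mathcal U$, then it extends regularly beyond $t'$. Indeed, $A(\psi,\zeta)$ is Lipschitz in $(t,x)$, so repeated Schauder estimates bound all derivatives.

These facts are used only qualitatively.

By uniqueness and translation invariance, the solution of (A.1) depends on $(x,z)$ only through $x+z$. We therefore write it as $\psi(t,z,\zeta)$. This function is holomorphic in $(z,\zeta)$ and satisfies
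$$\Gamma(\psi,\zeta)\,\partial_t\psi=\Delta_z\psi.\tag{A.2}$$

### A.2 Proof of Proposition 3.1

**Step 1: the recursion.** Put $a_0=\mu(0)\Phi'(\bar u)>0$, and expand
$$\mu(\zeta)\big(\Phi(\bar u+w)-\Phi(\bar u)\big)=a_0w+{\sum}'c_{jl}\,\zeta^jw^l.$$
The primed sum runs over $j\ge0$, $l\ge1$ with $j+l\ge2$. Cauchy's estimates give $|c_{jl}|\le C_0^{j+l}$.

By (S2), the $f_k$ are smooth with bounded derivatives. We have $f_0=\bar u$ and $f_1=e^{a_0t\Delta}g$. For $k\ge2$,
$$\partial_tf_k-a_0\Delta f_k=\Delta{\sum}'c_{jl}\sum_{k_1+\dots+k_l=k-j}f_{k_1}\cdots f_{k_l},\qquad f_k(0)=0,$$
where all indices $k_1,\dots,k_l$ lie between $1$ and $k-1$.

**Step 2: operations on kernels.** Define the product of two kernels by
$$(FG)^{(n)}=\sum_{l=0}^nF^{(l)}(t,\xi_1,\dots,\xi_l)\,G^{(n-l)}(t,\xi_{l+1},\dots,\xi_n).$$
Then $\mathcal S(FG)=\mathcal SF\cdot\mathcal SG$. The weight $\Theta$ increases when frequencies are added, so the Leibniz rule gives $\|FG\|\le\|F\|\|G\|$.

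Next define
$$(\mathcal JF)^{(n)}(t)=-\int_0^t|\mathbf a|^2e^{-a_0|\mathbf a|^2(t-s)}F^{(n)}(s)\,ds.$$
At fixed frequencies, $G=\mathcal JF$ satisfies
$$\sup_t|G|\le a_0^{-1}\sup_t|F|,\qquad\partial_tG=-|\mathbf a|^2(a_0G+F).$$
Since $|\mathbf a|^2\le\Theta$, differentiating the second identity three times gives $\|\mathcal JF\|\le C_J\|F\|$, with a constant $C_J\ge a_0^{-1}$.

Set $F_0^{(0)}=\bar u$ and $F_1^{(1)}=h(\xi_1)e^{-a_0|\xi_1|^2t}$, with all other components zero. For $k\ge2$ set
$$F_k=\mathcal J{\sum}'c_{jl}\sum_{k_1+\dots+k_l=k-j}F_{k_1}\cdots F_{k_l}.\tag{A.3}$$
Bounded solutions of the inhomogeneous heat equation are unique, so $f_k=\mathcal SF_k$ by induction. The same induction gives $F_k^{(n)}=0$ for $n>k$.

**Step 3: a majorant.** Let $\alpha_1=Be^{a_0}$ and
$$\alpha_k=C_J{\sum}'C_0^{j+l}\sum_{k_1+\dots+k_l=k-j}\alpha_{k_1}\cdots\alpha_{k_l}.$$
Then $\|F_k\|\le\alpha_k$ for $k\ge1$. The series $\alpha(\zeta)=\sum_{k\ge1}\alpha_k\zeta^k$ is the formal solution of
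$$\alpha=\alpha_1\zeta+C_J{\sum}'C_0^{j+l}\zeta^j\alpha^l.$$
At the origin, the right-hand side is analytic and has zero derivative in $\alpha$. By the implicit function theorem the series converges near $0$. Hence $\alpha_k\le C^k$. ∎

### A.3 Proof of Lemma 3.2

Fix $\eta,\eta'>0$. Put $M(t)=M_0+\eta'+\int_0^t\varphi$ and $V=\log|Z|$, and consider
$$\Psi=V+\tfrac12\log H-\log M(t)-\eta't-\eta\sqrt{1+|x|^2}.$$
This function is negative at $t=0$. It tends to $-\infty$ as $H\to0$ or $|x|\to\infty$. If it is positive somewhere, it therefore has a positive maximum at a point with $t>0$, $H>0$ and $Z\ne0$. At this point,
$$\partial_t\Psi\ge0,\qquad|\nabla_xV|\le\eta,\qquad\nabla_yV=-\frac{\nabla H}{2H}.$$

Let $\ell$ be a local holomorphic logarithm of $Z$, and let $f=\partial_tZ-A\Delta_zZ$. Then
$$\partial_tV=\operatorname{Re}(A\Delta_z\ell)+\operatorname{Re}\Big(A\sum_j(\partial_{z_j}\ell)^2\Big)+\operatorname{Re}\frac fZ.$$
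We estimate the three terms at the maximum.

Write $\sqrt A=\alpha+i\epsilon$ for the value at this point. On holomorphic functions, $\alpha\partial_{x_j}+\epsilon\partial_{y_j}$ acts as $\sqrt A\,\partial_{z_j}$. The second-derivative test in these real directions gives
$$\operatorname{Re}(A\Delta_z\ell)=\sum_j(\alpha\partial_{x_j}+\epsilon\partial_{y_j})^2V\le\frac{\epsilon^2}2\Big(\frac{|\nabla H|^2}{H^2}-\frac{\Delta H}H\Big)+\eta d|A|.$$

For the second term, use $\nabla_z\ell=\nabla_xV-i\nabla_yV$ and $|\operatorname{Im}A|\le\operatorname{Re}A$:
$$\begin{aligned}\operatorname{Re}\Big(A\sum_j(\partial_{z_j}\ell)^2\Big)&=\operatorname{Re}A\,\big(|\nabla_xV|^2-|\nabla_yV|^2\big)+2\operatorname{Im}A\ \nabla_xV\cdot\nabla_yV\\&\le\operatorname{Re}A\,\big(3|\nabla_xV|^2-\tfrac12|\nabla_yV|^2\big)\\&\le3\eta^2|A|-\frac{\operatorname{Re}A}8\frac{|\nabla H|^2}{H^2}.\end{aligned}$$

For the third term, $\Psi>0$ implies $H^{1/2}|Z|\ge M$. Hence $|f/Z|\le\varphi/M=\partial_t\log M$.

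Adding these estimates, we obtain
$$0\le\partial_t\Psi\le\frac{\partial_tH-\epsilon^2\Delta H}{2H}+\Big(\frac{\epsilon^2}2-\frac{\operatorname{Re}A}8\Big)\frac{|\nabla H|^2}{H^2}+(\eta d+3\eta^2)\sup|A|-\eta'.$$
The first term is non-positive by (3.2). So is the second, because $\alpha^2\ge\operatorname{Re}A$ gives
$$\epsilon^2=\frac{(\operatorname{Im}A)^2}{4\alpha^2}\le\frac{\operatorname{Re}A}4.$$
For $\eta$ small in terms of $\eta'$, $d$ and $\sup|A|$, this is a contradiction. Thus $\Psi\le0$. Letting $\eta\to0$ and then $\eta'\to0$ proves the lemma. ∎

### A.4 Proof of Proposition 3.3

**Step 1: the complex domain.** We may average $p$ with the uniform law on a small ball and double $B$. Then
$$\|e\|_q=\Big(\int|\xi\cdot e|^q\,p(d\xi)\Big)^{1/q},\qquad q=2,4,$$
are norms on $\mathbb R^d$, with $\|e\|_2\le\|e\|_4$. Define
$$\rho(t,y)=\int\big(\cosh(4\xi\cdot y)-1\big)\,e^{rt|\xi|^2/(2T)}\,p(d\xi).$$
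This function is smooth, convex in $y$ and non-decreasing in $t$. Expanding the hyperbolic cosine, and differentiating under the integral, we find
$$\rho\ge\max(\|y\|_2^2,\|y\|_4^4),\qquad\Delta_y\rho\le C_\rho+\frac{32T}r\,\partial_t\rho,\tag{A.4}$$
where $C_\rho$ depends only on $r$.

For constants $\Lambda\ge1$ and $\delta\in(0,1)$ chosen below, put
$$H(t,y,\zeta)=e^{-\Lambda t}-\delta^{-2}\big(\rho(t,y)+|\zeta-\zeta_0|^2\big),\qquad\Omega_t=\{(y,\zeta):H(t,y,\zeta)\ge0\}.$$
The sets $\Omega_t$ are compact, convex and decreasing in $t$. On $\Omega_t$,
$$\|y\|_2+|\zeta-\zeta_0|\le2\delta e^{-\Lambda t/2},\qquad\|y\|_4+|\zeta-\zeta_0|\le2\delta^{1/2}.\tag{A.5}$$
We differentiate along the constant vector fields
$$\mathcal X_q=\{\partial_t,\partial_\zeta\}\cup\{e\cdot\nabla_z:e\in\mathbb R^d,\ \|e\|_q\le1\},$$
and note that $\mathcal X_4\subset\mathcal X_2$. Below, $X$ ranges over $\mathcal X_2$ and $Y$ over $\mathcal X_4$.

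**Step 2: bounds at $t=0$.** Let $(y,\zeta)\in\Omega_0$. Then $\int e^{4|\xi\cdot y|}\,dp\le2(1+\rho)\le4$. Hölder's inequality with exponents $(2,4,4)$ gives, for $0\le j\le4$,
$$\begin{gathered}\int|\xi|^je^{|\xi\cdot y|}dp\le C,\qquad\int|\xi\cdot e|\,|\xi|^je^{|\xi\cdot y|}dp\le C\|e\|_2,\\\int|\xi\cdot e|\,|\xi\cdot e'|\,e^{|\xi\cdot y|}dp\le C\|e\|_2\|e'\|_4.\end{gathered}\tag{A.6}$$
In particular, $\bar u+\zeta g(x+iy)$ is within $C\delta$ of $\bar u+\zeta_0g(x)\in I$. So (A.1) makes sense for small $\delta$.

Use (A.1) to replace time derivatives by space derivatives. Then $X\psi$ and $XY\psi$ at $t=0$ become sums of a number of terms that is independent of $d$. Each term is a bounded coefficient times a product of derivatives of $g$, whose indices are contracted with each other or with the directions of $X$ and $Y$.

Insert the Fourier representation of each factor, and bound each contraction by $|\xi\cdot\xi'|\le|\xi||\xi'|$. The resulting integral is a product of integrals of the types in (A.6). Indeed, if both $X$ and $Y$ are spatial, there is no time derivative and hence no factor $|\xi|$. Therefore
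$$|X\psi|+|XY\psi|\le C_0\quad\text{at }t=0.\tag{A.7}$$

**Step 3: bounds on the real solution.** Differentiating (A.2) gives
$$\partial_tX\psi-A\Delta_zX\psi=-A\,(\Gamma_\psi X\psi+\Gamma_\zeta X\zeta)\,\partial_t\psi.$$
For $y=0$ and $\zeta=\zeta_0$, the coefficient $A$ is real and positive, and $|\partial_t\psi|\le CL$. The ordinary maximum principle gives
$$|X\psi(t,x,\zeta_0)|\le L_1\quad\text{on }[0,T]\times\mathbb R^d,\tag{A.8}$$
with a constant $L_1\ge\max(1,C_0)$.

**Step 4: the bootstrap estimate.** Let $t'\le T$, and assume the following.

> $(\ast)$ For all $t\le t'$ and $(y,\zeta)\in\Omega_t$, problem (A.1) with $z=iy$ has a regular solution on $[0,t]$, and $|X\psi|\le3L_1$ for all $X$.

We show that $3L_1$ can be replaced by $2L_1$.

Integrate along the segment from $(x,\zeta_0)$ to $(x+iy,\zeta)$. By (A.5),
$$|\psi(t,x+iy,\zeta)-\psi(t,x,\zeta_0)|\le6L_1\delta e^{-\Lambda t/2}.$$
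For small $\delta$, the pair $(\psi,\zeta)$ therefore stays in a fixed compact subset of $\mathcal U$. Since $A$ is real at $y=0$, $\zeta=\zeta_0$, we also get
$$\epsilon^2:=(\operatorname{Im}\sqrt A)^2\le C_1\delta^2e^{-\Lambda t},$$
where $C_1$ is independent of $\Lambda$ and $\delta$. By (A.4),
$$\delta^2(\epsilon^2\Delta_yH-\partial_tH)\ge(\Lambda-C_1C_\rho)\,\delta^2e^{-\Lambda t}+\Big(1-\frac{32TC_1\delta^2}r\Big)\partial_t\rho.$$
Fix $\Lambda=1+C_1C_\rho$. For small $\delta$ the right-hand side is non-negative, so (3.2) holds for each fixed $\zeta$.

Differentiate (A.2) twice, and write $X\Gamma$ for the total derivative of $\Gamma(\psi,\zeta)$. Then $Z=XY\psi$ satisfies
$$\partial_tZ-A\Delta_zZ=-A\big[(X\Gamma)\,\partial_tY\psi+(Y\Gamma)\,X\partial_t\psi+(XY\Gamma)\,\partial_t\psi\big].\tag{A.9}$$
By $(\ast)$, the quantities $X\Gamma$, $Y\Gamma$, $\partial_t\psi$ and $XY\Gamma-\Gamma_\psi XY\psi$ are bounded. Since $\partial_t\in\mathcal X_4\subset\mathcal X_2$, every second derivative in (A.9) is again of the form $XY\psi$. Thus the right-hand side of (A.9) is at most $C_2(1+\sup_{X,Y}|XY\psi|)$ in modulus, with $C_2$ independent of $\delta$.

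Let $M$ be the supremum of $e^{-2C_2t}H^{1/2}|XY\psi|$ over all $X$, $Y$, $t\le t'$, $x\in\mathbb R^d$ and $(y,\zeta)\in\Omega_t$. By (S2) and compactness, the functions $XY\psi$ are uniformly bounded on this set, so $M<\infty$. Since $H\le1$, Lemma 3.2 applies with $M_0=C_0$ and $\varphi(t)=C_2(1+M)e^{2C_2t}$. It gives $M\le C_0+(1+M)/2$. Hence $M\le2C_0+1$, and
$$|XY\psi|\le C_3H^{-1/2},\qquad C_3=(2C_0+1)e^{2C_2T}.\tag{A.10}$$

On the segment $(\theta y,\ \zeta_0+\theta(\zeta-\zeta_0))$, $0\le\theta\le1$, concavity gives $H\ge(1-\theta)e^{-\Lambda t}$. Integrating (A.10) along it and using (A.5), we get
$$|X\psi(t,x+iy,\zeta)-X\psi(t,x,\zeta_0)|\le2\delta^{1/2}C_3e^{\Lambda T/2}\int_0^1\frac{d\theta}{\sqrt{1-\theta}}=4\delta^{1/2}C_3e^{\Lambda T/2}.$$
Fix $\delta$ so that this is at most $L_1$ and the earlier smallness conditions hold. With (A.8) we obtain $|X\psi|\le2L_1$. Neither $\Lambda$ nor $\delta$ depends on $d$ or $\zeta_0$.

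**Step 5: continuation to time $T$.** By (A.7), $(\ast)$ holds for $t'=0$.

Suppose it holds for some $t'<T$. By (S1), (S2) and compactness of $\Omega_{t'}$, all solutions with parameters in $\Omega_{t'}$ extend to a common later time. By Step 4 and uniform continuity, $|X\psi|\le3L_1$ persists for a short time. Since the sets $\Omega_t$ decrease, $(\ast)$ holds beyond $t'$.

Now suppose $(\ast)$ holds for all times less than $t'$. Every solution with parameters in $\Omega_{t'}$ then satisfies the hypotheses of (S3), so $(\ast)$ holds at $t'$. We conclude that $(\ast)$ and (A.10) hold up to time $T$.

**Step 6: Euclidean norms.** Take $y=0$ and $|\zeta-\zeta_0|<\delta_0:=\frac12\delta e^{-\Lambda T/2}$. Then $H\ge\frac34e^{-\Lambda T}$, so $|X\psi|+|XY\psi|\le C$.

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$. We have $\mathbb E\|G\|_4^4=3\int|\xi|^4dp\le C$. Hence
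$$|\nabla^2\psi|^2=\mathbb E|G\cdot\nabla^2\psi\,G'|^2\le C\,\mathbb E\|G\|_2^2\ \mathbb E\|G'\|_4^2\le C.$$
The same argument bounds $|\nabla\psi|$ and $|\nabla\partial_t\psi|$, and (A.2) bounds $|\Delta\psi|$. The chain rule for $u^\zeta=\Phi^{-1}(\psi)$ now gives $|\mathcal Du^\zeta|\le C$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: choice of the path.** Let $U^\zeta$ be the solution of (3.1) with $\mu\equiv1$. Proposition 3.3 at $\zeta_0=1$ gives $\delta_1\in(0,1)$ such that $|\partial_tU^\zeta|\le C$ on $[0,T]$ for $\zeta\in[1-\delta_1,1]$.

For any $\zeta\in[0,1]$, the function $w=\partial_t\Phi(U^\zeta)$ solves
$$\partial_tw=A\Delta w+(A_\psi/A)\,w^2,\qquad|w(0,\cdot)|\le C.$$
Comparison with a Riccati equation gives $t_0>0$, independent of $d$ and $\zeta$, such that $|\partial_tU^\zeta|\le C$ on $[0,t_0]$.

Put $\mu_0=\min(1/2,\ t_0/(2T))$. Choose an integer $j$ with $(1-\delta_1)^j\le\mu_0$, and set
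$$\mu(\zeta)=\mu_0+(1-\mu_0)\zeta^j.$$
Then $u^\zeta(t)=U^\zeta(\mu(\zeta)t)$ and $u^1=u$. We have $\mu\le1$ on $[0,1]$, and $\mu(\zeta)T\le t_0$ for $\zeta\le1-\delta_1$. Thus $|\partial_tu^\zeta|\le C$ on $[0,T]$ for all $\zeta\in[0,1]$.

Apply Proposition 3.3 at every $\zeta_0\in[0,1]$. The extensions agree on overlaps by the identity theorem. So $u^\zeta$ is holomorphic on the $2\alpha$-neighbourhood of $[0,1]$, for some $\alpha\in(0,1/2]$ independent of $d$, and $|\mathcal Du^\zeta|\le C$ there.

**Step 2: resummation.** Let $\vartheta=1-e^{-1-1/\alpha}$ and $\chi(w)=-\alpha\log(1-\vartheta w)$. For $|w|<1$ we have
$$-\alpha<\operatorname{Re}\chi<1+\alpha,\qquad|\operatorname{Im}\chi|<\pi\alpha/2.$$
Thus $\chi$ maps the unit disc into the neighbourhood from Step 1, and $|\chi|\le2$. Moreover, $\chi(0)=0$, and $\chi(\theta)=1$ for $\theta=(1-e^{-1/\alpha})/\vartheta\in(0,1)$.

For $K\ge1$, let $u^{[K]}$ be the Taylor polynomial of degree $K$ of $w\mapsto u^{\chi(w)}$, evaluated at $w=\theta$. Cauchy's estimates give
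$$|\mathcal D(u-u^{[K]})|\le C\theta^K.\tag{A.11}$$
Write $[w^j]$ for the coefficient of $w^j$. Then
$$u^{[K]}=\sum_{k=0}^K\omega_kf_k,\qquad\omega_k=\sum_{j=k}^K\theta^j[w^j]\chi^k\in\mathbb R,\qquad|\omega_k|\le\frac{2^k}{1-\theta}.$$
By Proposition 3.1, the real function $u^{[K]}$ equals $\mathcal SF$, where $F=\sum_k\omega_kF_k$. This kernel satisfies $\|F\|\le C^K$ and $F^{(n)}=0$ for $n>K$.

**Step 3: an unbiased neuron.** Extend each $F^{(n)}$ in time by a fixed bounded linear operator from $C^4[0,T]$ to $C_c^4(-1,T+1)$. Its Fourier transform in time satisfies
$$|\widehat F^{(n)}(\tau,\xi_1,\dots,\xi_n)|\le C\|F\|\,\Theta^4(1+\tau^2)^{-2}.$$
With the variables of Definition 2.2, put
$$W=2^{n+1}(1+\tau^2)\operatorname{Re}\big(e^{ib}\,\widehat F^{(n)}(\tau,\xi_1,\dots,\xi_n)\big).$$
For $c\in\mathbb C$ and $\phi\in\mathbb R$, we have $\mathbb E_b[\operatorname{Re}(ce^{ib})\cos(\phi-b)]=\frac12\operatorname{Re}(ce^{i\phi})$. Fourier inversion therefore gives
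$$\mathbb E\big[W\cos(\tau t+\mathbf a\cdot x-b)\big]=u^{[K]}(t,x).$$
Since $|\mathcal D\cos(\tau t+\mathbf a\cdot x-b)|\le C(1+\tau^2)\Theta$, we also have
$$|W|\,|\mathcal D\cos(\tau t+\mathbf a\cdot x-b)|\le C_4^K\Theta^5$$
for some $C_4>1$. All moments of $\Theta$ are bounded independently of $d$, because $n$ is geometric and $|\xi|$ is sub-Gaussian. In particular, we may differentiate under the expectation.

Replace $W$ by $\overline W=\mathbb E[W\mid\tau,\mathbf a,b]$. This preserves the mean of the neuron. By Jensen's inequality it also preserves the moment bounds.

**Step 4: sampling.** Take $W_j=\overline W(\tau_j,\mathbf a_j,b_j)/N$. We use the Marcinkiewicz–Zygmund inequality for centred i.i.d. vectors $Y_j$ in a Hilbert space:
$$\Big(\mathbb E\Big|\frac1N\sum_{j=1}^NY_j\Big|^q\Big)^{1/q}\le c_qN^{-1/2}\big(\mathbb E|Y_1|^q\big)^{1/q},$$
where $c_q$ depends only on $q\ge2$. Together with (A.11), it gives
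$$\big(\mathbb E|\mathcal D(u-u_N)(t,x)|^q\big)^{1/q}\le C\theta^K+C_qC_4^KN^{-1/2}.$$
Choose $K=1+\lfloor\log N/(2\log(C_4/\theta))\rfloor$. This proves (3.3) with
$$\gamma=\frac{\log(1/\theta)}{2\log(C_4/\theta)}.\qquad∎$$

### A.6 Proof of Corollary 3.5

**Step 1: discretising the kernels.** Let $\Pi$ replace a function of time by its value at the preceding point of a grid of mesh $\eta$. Define $\widetilde F_0=F_0$ and $\widetilde F_1=\Pi F_1$. For $k\ge2$, define $\widetilde F_k$ by (A.3) with $\Pi\mathcal J$ in place of $\mathcal J$.

For $j=0,1$, put $|F|_j=\sum_n\sup\Theta^{-j}|F^{(n)}|$. In both norms, $\Pi$ is a contraction and $\mathcal J$ has norm at most $C_J$. We also have
$$|FG|_j\le\min\big(|F|_j|G|_0,\ |F|_0|G|_j\big),\qquad|\Pi F-F|_1\le\eta\|F\|.$$
With the majorants of Section A.2, induction gives, for $k\ge1$,
$$|\widetilde F_k|_0\le\alpha_k,\qquad|\widetilde F_k-F_k|_1\le(2k-1)\,\eta\,\alpha_k.$$
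For the second bound, telescoping a product in (A.3) produces the factor $\sum_i(2k_i-1)=2k-2j-l\le2k-2$. The outer projection $\Pi$ contributes a further $\eta\alpha_k$.

**Step 2: the estimator.** Let $\widetilde F=\sum_{k\le K}\omega_k\widetilde F_k$, and average $N$ independent copies of
$$2^{n+1}\operatorname{Re}\big(\widetilde F^{(n)}(t,\xi_1,\dots,\xi_n)\,e^{i\mathbf a\cdot x}\big).$$
We have $\int\Theta\,dp^{\otimes n}\le C(1+n)^2$. By (A.11) and Step 1, the root-mean-square error is therefore at most $C\theta^K+C^K(\eta+N^{-1/2})$. This is at most $\varepsilon$ for some $K=O(\log(1/\varepsilon))$ and $\eta^{-1},N\le\varepsilon^{-C}$.

**Step 3: the cost.** A sample with $n>K$ contributes zero. Any other sample needs at most $K$ frequencies, and their inner products with each other and with $x$ cost $O(dK^2)$.

The recursion involves only the kernels $\widetilde F_k$ and the partial products $\sum_{k_1+\dots+k_l=k}\widetilde F_{k_1}\cdots\widetilde F_{k_l}$ with $l\le k\le K$. These are evaluated only on blocks of consecutive frequencies. This gives $O(K^4)$ scalar step functions, and each is updated with $K^{O(1)}$ operations per time step. The coefficients $c_{jl}$ and $\omega_k$ also cost $K^{O(1)}$. The total is $O\big(N(d+\eta^{-1})K^{O(1)}\big)$. ∎

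### A.7 Proof of Corollary 4.1

Let $w=(m-1)\partial_tu/u$. Differentiating the PME in time gives
$$\partial_tw=mu^{m-1}\Delta w+\frac{2m}u\nabla(u^m)\cdot\nabla w+w^2.$$
Initially, $-C\le w\le\kappa\le C$, where $\kappa=\kappa(u_0)$. By comparison,
$$-C\le w(t,x)\le\frac\kappa{1-\kappa t}\le\frac C\epsilon\qquad\text{for }t\le T.$$
Thus $|\partial_tu|\le C/\epsilon$, and Theorem 3.4 gives the first claim.

Now let $m\ge2$ be an integer, and put $E=|\mathcal D(u-u_N)|$. By Proposition 3.3, $|\mathcal Du|\le C$. The identity
$$\Delta(f^m)=mf^{m-1}\Delta f+m(m-1)f^{m-2}|\nabla f|^2$$
then gives $|\partial_tu_N-\Delta(u_N^m)|\le C(E+E^m)$. Apply (3.3) with $q=2$ and $q=2m$, and integrate. The initial error is also covered by (3.3). ∎

### A.8 Proof of Theorem 4.2

We drop the superscript $d$ and use the notation
$$s=\frac{|x|^2}{2d},\qquad\nu=\frac2d,\qquad\beta=\frac1{m-1},\qquad v=mu^{m-1},\qquad\bar v=m2^{m-1}.$$
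On radial functions, $\Delta=\partial_s+\nu s\,\partial_s^2$. Write $u_0=U(s)$ and $V=mU^{m-1}$.

The solution is radial by uniqueness. It is non-decreasing in $s$, by the maximum principle for $\partial_{x_1}u$ on $\{x_1>0\}$.

**Step 1: the data.** The function $u_0-2$ is a linear combination of the characteristic functions of $\mathcal N(0,\frac kd\mathrm{Id})$, $1\le k\le n_0$. Let $p_d$ be the average of these laws. Definition 2.1 then holds with $\bar u=2$, $B=n_02^{n_0}$ and $r=1/(4n_0)$, because $(1-2rk/d)^{-d/2}\le\sqrt2$.

Since $(m-1)\partial_tu/u=\partial_tv/v$, equation (4.1) gives
$$\kappa(u_0)=\sup_{s\ge0}\Big(V'+\nu s\big(V''+\beta V'^2/V\big)\Big).$$
Both $V'$ and $V''$ are $O(e^{-s})$. Hence $\kappa(u_0)\to\max V'=:1/T_\infty$, which proves the first claim for any $n_0$.

**Step 2: choice of $n_0$ and location of the front.** Put $Y=U-1$. For $0\le a\le1/2$ we have $a\le-\log(1-a)\le a/(1-a)\le2a$. Taking $a=e^{-s}/2$ gives
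$$Y\log(1/Y)\le Y'\le2Y\log(1/Y).$$
So $V'$ is comparable to $Y\log(1/Y)$, with constants depending only on $m$. The function $Y$ takes the value $1/2$. Consequently there are $C_m,c_m>0$, independent of $n_0$, such that $T_\infty\le C_m$ and $Y(s_0)\ge2c_m$ at any maximiser $s_0$ of $V'$.

The function $u^m$ solves $\partial_t(u^m)=v\Delta(u^m)$ with $0<v\le\bar v$. We have $\Delta s=1$, and $\Delta(1+s)^{-1}\le0$ for $d\ge4$. Comparison gives
$$2^m-\frac{C(n_0)}{1+s}\le u^m\le1+\epsilon(n_0)\,(1+s+\bar vt),\qquad\epsilon(n_0)=\sup_s\frac{U^m-1}{1+s}.\tag{A.12}$$
As $n_0\to\infty$, the bounded function $U$ tends to $1$ locally uniformly, so $\epsilon(n_0)\to0$. Fix $n_0$ with $\epsilon(n_0)(2+2\bar vC_m)<c_m$. Then $u<1+c_m$ for $s\le1$ and $t\le2T_\infty$.

Now fix $T\in(T_\infty,2T_\infty]$ and $T_1\in(T_\infty,T)$. From here on, constants depend only on $m$ and $T$. Choose an open interval $J\ni V(s_0)$, with closure in $(m(1+c_m)^{m-1},\bar v)$, such that $V'>1/T_1$ wherever $V\in J$. By (A.12) there is $s_+$, independent of $d$, such that
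$$t\le T\ \text{ and }\ v(t,s)\in J\quad\Longrightarrow\quad1<s<s_+.\tag{A.13}$$

**Step 3: the front has width $O(1/d)$ in $s$.** Let $P=\partial_sv\ge0$, and define
$$\mathcal LZ=\partial_tZ-v\,\partial_sZ-\nu s\big(v\,\partial_s^2Z+\beta P\,\partial_sZ\big).$$
Equation (4.1) and its derivative in $s$ read
$$\mathcal Lv=0,\qquad\mathcal LP=(1+\nu\beta)P^2+\nu\big(v+(1+\beta)sP\big)\partial_sP.$$

Choose $\chi=\chi_0^2$ with $\chi_0\in C_c^\infty(J)$ and $\chi=1$ on a non-degenerate closed interval $J'$. For a constant $R\ge1$, put
$$Q(t,w)=\frac{\chi(w)}{T_1(1-t/T)\,\chi(w)+R\nu}.$$
Using $\chi'^2\le C\chi$, direct differentiation gives
$$Q_t=\frac{T_1}TQ^2,\qquad\nu|Q_w|+\nu|Q_{ww}|\le\frac CR.\tag{A.14}$$

We claim that $Z=P-Q(t,v)+\eta e^t$ is positive for $t\le T$, for suitable $\eta>0$ and $R$ independent of $d$.

It is positive at $t=0$, since $Q(0,\cdot)\le1/T_1$ on $J$ and $Q=0$ outside $J$. By (A.13) it is positive for $s\notin(1,s_+)$. If the claim fails, there is a first zero with $t>0$ and $1<s<s_+$. At this point $\mathcal LZ\le0$, $\partial_sP=Q_wP$ and $Q=P+\eta e^t$.

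Since $\mathcal L[Q(t,v)]=Q_t-\nu svQ_{ww}P^2$, (A.14) gives at this point
$$\mathcal LZ\ge P^2-\frac{T_1}T(P+\eta e^t)^2+\eta e^t-\frac CR(P+P^2).$$
Put $\omega=(1-T_1/T)/2>0$. By Young's inequality,
$$\mathcal LZ\ge\omega P^2+\eta e^t(1-C\eta e^T)-\frac CR(1+P^2).$$
Choose $\eta$ small and then $R$ large. The right-hand side is then positive, a contradiction. This proves the claim.

At time $T$ we obtain $P\ge(R\nu)^{-1}-\eta e^T\ge cd$ wherever $v\in J'$, for large $d$. By (A.12), $v(T,\cdot)$ crosses all of $J'$. It does so within an interval $[s_d,s_d+C/d]$ with $1\le s_d\le s_+$.

Set $\varsigma_d^2=2s_d$ and $f(x)=u(T,\varsigma_dx)=F(|x|)$. Then $F$ is non-decreasing, $1\le F\le2$, and
$$F\big(\sqrt d+C_5/\sqrt d\big)-F\big(\sqrt d\big)\ge c_5>0.\tag{A.15}$$
It remains to prove (4.2) for $f$ under the standard Gaussian measure, whose $L^2$ norm we now denote by $\|\cdot\|$.

**Step 4: distance to polynomials.** Let $\Pi_l$ be the projection onto the Hermite polynomials of total degree $l$. For $k\ge1$, the function $f_{\le k}=\sum_{l\le k}\Pi_lf$ is radial, and we write it as $G(|x|)$. We use two standard facts. First, $\|\nabla\phi\|^2=\sum_ll\,\|\Pi_l\phi\|^2$. Second, by Stirling's formula, the density of $|x|$ is at most $C$ everywhere and at least $c$ on $[\sqrt d-1,\sqrt d+1]$.

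Let $a=k^{-1/2}$ and $f^a(x)=a^{-1}\int_{|x|}^{|x|+a}F$. Since $F$ is monotone with oscillation at most $1$,
$$\int_0^\infty\big(F(\varrho+a)-F(\varrho)\big)^2d\varrho\le a.$$
Hence $\|f-f^a\|^2\le Ca$ and $\|\nabla f^a\|^2\le C/a$. It follows that
$$\|\nabla f_{\le k}\|\le\|\nabla f^a\|+\sqrt k\,\|f-f^a\|\le Ck^{1/4}.$$

Let $2C_5/\sqrt d\le\delta\le1$. By (A.15), $F(\varrho+\delta)-F(\varrho)\ge c_5$ for $\varrho\in[\sqrt d-\delta/2,\sqrt d]$. Take the $L^2(d\varrho)$ norm over this interval and write $F=(F-G)+G$. This gives
$$c_5\sqrt{\delta/2}\le C\|f-f_{\le k}\|+C\delta\|\nabla f_{\le k}\|\le C\|f-f_{\le k}\|+C\delta k^{1/4}.$$
Choose $\delta$ to be a sufficiently small multiple of $k^{-1/2}$. This is permitted for $k\le c_6d$, with some $c_6\in(0,1]$. We obtain
$$\|f-f_{\le k}\|\ge ck^{-1/4}\qquad\text{for }1\le k\le c_6d.\tag{A.16}$$

**Step 5: from polynomials to ridge functions.** Let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. The map $\mathrm{He}_l(\theta\cdot x)/\sqrt{l!}\mapsto\theta^{\otimes l}$, for $|\theta|=1$, extends to a rotation-equivariant isometry from the range of $\Pi_l$ onto the symmetric $l$-tensors.

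For $l=2j$, regard these tensors as $d^j\times d^j$ matrices. The projection of a ridge function is a matrix of rank at most one. Hence, if $f_N$ is a sum of $N$ ridge functions, $\Pi_{2j}f_N$ has rank at most $N$.

Since $f$ is radial, its odd projections vanish, and $\Pi_{2j}f$ is a multiple of
$$S_j=\mathbb E\big[\theta^{\otimes j}(\theta^{\otimes j})^{\mathsf T}\big],$$
where $\theta$ is uniform on the unit sphere. Put $M_j=\mathbb E|\theta_1|^j$. The squared Frobenius norm of $S_j$ is $M_{2j}$. Its operator norm equals that of the integral operator on the sphere with kernel $(\theta\cdot\theta')^j$, which is at most $M_j$ by Schur's test. The Eckart–Young theorem therefore gives
$$\|\Pi_{2j}(f-f_N)\|^2\ge\Big(1-N\frac{M_j^2}{M_{2j}}\Big)\|\Pi_{2j}f\|^2.\tag{A.17}$$

The function $j\mapsto\log M_j$ is convex, so $M_j^2/M_{2j}$ is non-increasing in $j$. Moreover, $M_{2l}=\prod_{i<l}\frac{2i+1}{d+2i}$. For $l\le d/4$ this gives
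$$\frac{M_{2l}^2}{M_{4l}}=\prod_{i=0}^{l-1}\frac{2i+1}{2i+1+2l}\cdot\frac{d+2i+2l}{d+2i}\le\Big(\frac34\Big)^l.$$

Take $l=\lceil\log(2N)/\log(4/3)\rceil$. If $N\le e^{cd}$ with $c$ small, and $d$ is large, then $4l\le c_6d$. The factor in (A.17) is at least $1/2$ for every $j\ge2l$. Summing over these $j$ and using (A.16), we obtain
$$\|f-f_N\|^2\ge\tfrac12\|f-f_{\le4l}\|^2\ge c\,(\log2N)^{-1/2}.$$
This proves (4.2). ∎
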